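# Limits of Merging Random-Bit Streams from Adaptively Switched Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Bruck generate streams of exactly unbiased bits from dice and Markov chains by splitting the source into coins and merging the streams obtained from them. This paper determines how far merging can be pushed. We consider $m\ge2$ coins of unknown biases, where an unknown rule that sees the past outcomes selects the next coin and the algorithm sees the selection.

Suppose that every coin is tossed infinitely often and that $g$ is nondecreasing. We prove that an algorithm with exactly unbiased output can almost surely deliver $g(n)$ bits from the first $n$ tosses, for all large $n$, if and only if $\sum_n g(n)/n^2<\infty$. If every coin must be tossed within $L(n)$ steps of time $n$, with $L$ known and nondecreasing, then the entropy bound is attainable if and only if $L(n)=o(n)$. For fixed $m$ and a constant gap bound $L$, coming within a small constant of the entropy takes $\Theta(L)$ bits of memory. Finally, for fixed $m$ and biases in $[1/3,2/3]$, the least possible bias of one bit that must be delivered after $n$ tosses is $\Theta(1/n)$.

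**Index Terms:** Random number generation, biased coins, streams, adaptive switching, lower bounds.

## I. Introduction

The study of unbiased bits from a coin of unknown bias begins with von Neumann [1], who read the tosses in pairs, wrote 1 for HT and 0 for TH, and dropped the other pairs. Elias [2] and Peres [3] raised the yield to the entropy of the coin. Blume-Kohout, Croke and Gottesman [4] turned Elias's algorithm into a streaming one. Zhou and Bruck [5] did the same for Peres's algorithm with their random-stream algorithm. Markov sources are treated in [5]–[8].

The passage in [5] from coins to dice and Markov chains works by merging. The source is split into several coins, each coin has its own status tree, and bits are emitted in the order in which they appear. The delicate point, raised in [5], is that the values of the bits influence this order. The solution there is to hold back the latest bit of each node and the latest exit of each state. It needs no extra space when a Markov chain stays away from a state for a long time. Its proof, however, uses the known way in which the outcomes select the next coin.

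We ask how much of this survives when the selection rule is unknown, as it is when a controller steers the chain or the tosses come from a bandit experiment. In parallel with [5], we look for an algorithm $f$ with three properties.

- *Streaming.* More input can only extend the output.
- *Exactness.* The output bits are independent and unbiased, whatever the biases and the rule.
- *Optimal efficiency.* The number of output bits is asymptotic to the entropy of the tosses read.

If the biases are known, the interval algorithm [9] has all three properties. If the rule ignores the outcomes, one can run Elias's algorithm on each coin separately. We treat the remaining case, and our bounds apply to all algorithms.

Our main result, Theorem 2, assumes only that every coin is tossed infinitely often. The first two properties then force the efficiency down to zero, but only barely: $n/(\log n)^{1+\epsilon}$ bits can be guaranteed for every $\epsilon>0$, and $n/\log n$ bits cannot. Theorem 3 shows that a nondecreasing bound $L(n)$ on the gaps between tosses of a coin restores all three properties exactly when $L(n)=o(n)$. Theorem 4 shows that a fixed positive rate costs memory linear in the gap bound. Theorem 7 drops exactness and finds the order of the least bias at a deadline.

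The lower bounds for streams rest on one inequality. If a toss of coin $i$ carries information about the output, then the conditional law of the output depends on the bias of coin $i$. An exact algorithm must then stall, with comparable probability, whenever coin $i$ is withheld. The algorithms rest on ordering blocks of tosses by the time they begin.

The closest earlier work on adaptive sources concerns Santha–Vazirani sources [10] and their generalizations [11], [12]. There the possible distributions are known, the choice among them is hidden, and the output is approximately uniform. Here the distributions are unknown and the choice is visible. The recent space lower bounds of Draper and Saad [13] concern sampling from fair bits. We know of no earlier bounds for our model.

Several of our ingredients are borrowed. Ordering by starting time is a standard way to avoid bias in parallel simulation [14]. Majority voting is used against withheld coin flips in randomized consensus [15], [16]. Selecting part of a string with later randomness goes back to Nisan and Zuckerman [17]. Section III uses Cleve's backup values [18] and the martingale jump argument of Cleve and Impagliazzo [19].

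Section II gives the algorithms and the matching bounds for exact streams. Section III treats a single bit with a deadline. Section IV applies the main theorem to controlled Markov chains, and Section V concludes.

## II. Random-Bit Streams from Switched Coins

### A. Description

Fix $m\ge2$ and $p=(p_1,\dots,p_m)\in(0,1)^m$. Coin $i$ shows H with probability $p_i$. At time $t$, coin $a_t$ is tossed with outcome $x_t$, and the algorithm reads $X_t=(a_t,x_t)$. We call $X^t=X_1\dots X_t$ the *history*.

A *rule* chooses $a_{t+1}$ from $X^t$, possibly using private randomness. The sequence $a_1a_2\dots$ is the *schedule*. We regard a fixed schedule as a rule that ignores the outcomes. Two sets of schedules will be used.

- $\mathcal R$ consists of the *recurrent* schedules, in which every coin occurs infinitely often.
- For a nondecreasing integer function $L$ with $L(0)\ge m$, the set $\mathcal A_L$ consists of the schedules in which every coin occurs among $a_{n+1},\dots,a_{n+L(n)}$, for every $n\ge0$.

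An *$\mathcal A$-rule* is a rule whose schedule lies in the set $\mathcal A$ almost surely.

**Definition 1.** An *algorithm* is a function $f$ from histories to binary strings such that $f(h)$ is a prefix of $f(h')$ whenever $h$ is a prefix of $h'$. It is *exact for $\mathcal A$* if, for every $p$ and every $\mathcal A$-rule, its output $Y=Y_1Y_2\dots$ is almost surely infinite and consists of independent unbiased bits.

With $H$ the binary entropy function, the entropy of the first $n$ tosses is measured by
$$\mathcal H_n=\sum_{t\le n}H(p_{a_t}).$$

**Example 1.** Give each of two coins a status tree of depth 0 as in [5]. Such a tree holds its von Neumann bit until its coin is tossed again. Toss each coin until its tree holds a bit, and then toss a coin that holds a 1, if there is one. The first merged bit is 1 with probability $3/4$.

To repair the order, view each coin as a tape of independent symbols, and cut each tape into *words* in one of two ways.

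1. *Von Neumann words.* A word is a run of equal pairs followed by one unequal pair. Its output is 1 if it ends in HT and 0 if it ends in TH.
2. *Elias words.* The $r$th word on each tape has a prescribed length $b_r\ge2$. Its output is given by Elias's function [2].

We use the following properties of Elias's function on $b$ tosses of coin $i$. The output has at most $b$ bits and is uniform given its length. Its expected length lies between $bH(p_i)-\log_2(b+1)-2$ and $bH(p_i)$; see [4, Theorem 2]. It is nonempty with probability bounded away from zero over $b\ge2$.

When the first symbol of a word is tossed, the word receives the next unused *ticket* $1,2,\dots$. The word is *open* until its last symbol is tossed, and then it is *closed*. At most $m$ words are open at any time. The *ticket algorithm* emits the outputs of the words in ticket order, each as soon as that word and all earlier ones are closed.

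**Example 2.** With von Neumann words, the history (1,H), (2,T), (2,H), (2,H), (2,T), (1,T) gives tickets 1, 2, 3 to the words HT, TH, HT. The algorithm emits 101 at time 6. The order of completion would have given 011.

**Lemma 1.** *Let $\mathcal G_j$ be generated by the rule's randomness and the full contents of the words with tickets $1,\dots,j$.*

*(a) $\mathcal G_j$ determines the history before ticket $j+1$ is issued, and which word receives that ticket. Given $\mathcal G_j$, that word has its original distribution.*

*(b) The ticket algorithm is exact for $\mathcal R$.*

*Proof.* Before ticket $j+1$ is issued, only symbols of the first $j$ ticketed words are read. Hence, for distinct words $w_1,\dots,w_{j+1}$, the event that they receive tickets $1,\dots,j+1$ depends only on the rule's randomness and the contents of $w_1,\dots,w_j$. These are independent of the content of $w_{j+1}$, which proves (a).

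Under a recurrent schedule every word closes, and almost surely infinitely many words have nonempty output. Let $W_j$ be the output of ticket $j$. By (a), it is uniform given $\mathcal G_{j-1}$ and $|W_j|$. Consider the event that $Y_1\dots Y_{k-1}=y$ and that $Y_k$ is the $r$th bit of $W_j$. It is determined by $\mathcal G_{j-1}$, $|W_j|$ and the first $r-1$ bits of $W_j$, so $Y_k$ is unbiased on it. Summing over $j$ and $r$ proves (b). ∎

The ticket algorithm stalls whenever a coin with an open word is withheld. Our main theorem says exactly how much of this stalling can be avoided.

**Theorem 2.** *Let $g$ be positive and nondecreasing.*

*(a) If $\sum_n g(n)/n^2<\infty$, there is an algorithm, exact for $\mathcal R$, such that for every $p$ and every $\mathcal R$-rule, almost surely $|f(X^n)|\ge g(n)$ for all large $n$.*

*(b) If $\sum_n g(n)/n^2=\infty$ and $f$ is exact for $\mathcal R$, there is a fixed recurrent schedule under which, with unbiased coins, almost surely $|f(X^n)|<g(n)$ for infinitely many $n$.*

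The source in (b) is harmless, since its coins are unbiased and its schedule ignores the outcomes. The loss comes entirely from having to be exact on other sources as well. The proof is in Subsection II-C.

Bounding the gaps restores optimal efficiency, and the threshold is again sharp.

**Theorem 3.** *Let $L$ be nondecreasing with $L(0)\ge m$.*

*(a) If $L(n)=o(n)$, then the ticket algorithm with suitable Elias words satisfies $|f(X^n)|/\mathcal H_n\to1$ almost surely, for every $p$ and every $\mathcal A_L$-rule.*

*(b) Otherwise, for every $f$ that is exact for $\mathcal A_L$, there is a schedule in $\mathcal A_L$ under which, with unbiased coins, $|f(X^n)|/\mathcal H_n$ does not converge to 1 in probability.*

We say that $f$ *uses $s$ bits of memory* if it is computed by a deterministic machine with at most $2^s$ configurations, each step of which either reads one toss or emits one bit.

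**Theorem 4.** *Let $L\ge4m$ be constant.*

*(a) Let $f$ be exact for $\mathcal A_L$ and use $s$ bits of memory. Suppose that, with unbiased coins, $\liminf|f(X^n)|/n\ge\rho$ almost surely under every $\mathcal A_L$-rule. Then*
$$\rho\le300\sqrt{(s+m)/L}.$$

*(b) For fixed $m$ and $\epsilon>0$, there is an algorithm that is exact for $\mathcal A_L$, uses $O(L)$ bits of memory, and has the following guarantee. For every $p$ and every $\mathcal A_L$-rule, almost surely $|f(X^n)|\ge\mathcal H_n-\epsilon n$ for all large $n$.*

Thus the bounded space of [5] cannot be retained uniformly in $L$. These two theorems are proved in Subsections II-D and II-E.

### B. The Cost of Withholding a Coin

Throughout this subsection, $f$ is exact for a set $\mathcal A$ of schedules. We consider only histories whose sequence of coins extends to a schedule in $\mathcal A$.

**Lemma 5.** *For fixed $p$, the conditional law of $Y$ given $X^t=h$ is the same under all $\mathcal A$-rules that can produce $h$.*

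*Proof.* Let $\sigma$ be such a rule, and let $\alpha\in\mathcal A$ be a schedule that begins with the coins of $h$. Let $\sigma'$ follow $\sigma$, except that it changes to $\alpha$ if $X^t=h$. Both are $\mathcal A$-rules, so both make $Y$ uniform. They agree outside the event $X^t=h$, which has positive probability. Hence $\sigma$ and $\alpha$ give the same conditional law on that event. ∎

Fix $k$. Let $\mu_h^p$ be this conditional law for $Y^k=Y_1\dots Y_k$, and write $\mu_h$ when all coins are unbiased. With $\|\cdot\|$ denoting half the $\ell_1$ norm, define
$$\delta_i(h)=\sup\bigl\{\|\mu_h^p-\mu_h\|:\ p_j=\tfrac12\text{ for all }j\ne i\bigr\}.$$

**Lemma 6.** *Let the coins be unbiased, and consider a fixed schedule in $\mathcal A$ that can produce $h$.*

*(a) If the schedule avoids coin $i$ at times $|h|+1,\dots,n$, where $n\ge|h|$, then*
$$P\bigl[\,|f(X^n)|<k\ \big|\ h\,\bigr]\ge\delta_i(h).$$

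*(b) If $|h|=t-1$ and $a_t=i$, then*
$$I(x_t;Y^k\mid h)\le2\delta_i(h)+2E[\delta_i(X^t)\mid h].$$

*Proof.* Let $p$ have all coordinates equal to $1/2$ except $p_i=r$.

(a) Starting from $h$, the run under $p$ and the unbiased run can be coupled to agree up to time $n$. If $k$ bits have been emitted by then, the two runs have the same $Y^k$.

(b) Let $h'$ and $h''$ be the extensions of $h$ by $(i,\mathrm H)$ and $(i,\mathrm T)$. Since $\mu_h^p=r\mu_{h'}^p+(1-r)\mu_{h''}^p$, and likewise for unbiased coins,
$$(r-\tfrac12)(\mu_{h'}-\mu_{h''})=(\mu_h^p-\mu_h)-r(\mu_{h'}^p-\mu_{h'})-(1-r)(\mu_{h''}^p-\mu_{h''}).$$
Take norms, let $r\to1$ and $r\to0$, and add the two inequalities. This gives
$$\|\mu_{h'}-\mu_{h''}\|\le2\delta_i(h)+\delta_i(h')+\delta_i(h'').$$
Put $u=\mu_{h'}(y)$ and $v=\mu_{h''}(y)$. Using $1-H(z)\le|2z-1|$,
$$I(x_t;Y^k\mid h)=\sum_y\frac{u+v}2\Bigl(1-H\bigl(\tfrac u{u+v}\bigr)\Bigr)\le\|\mu_{h'}-\mu_{h''}\|.\qquad∎$$

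We also use a simple consequence of the uniformity of $Y^k$. If a random variable $V$ determines $Y^k$ on a set of its values of probability $q$, then
$$I(V;Y^k)\ge kq.\tag{1}$$

These facts explain why recurrence is assumed. Suppose that $\mathcal A$ also allowed any one coin to be abandoned forever. Letting $n\to\infty$ in Lemma 6(a) would give $\delta_i\equiv0$. Lemma 6(b) would then give $I(X^n;Y^k)=0$ for all $n$, contradicting (1). So no exact algorithm would exist.

### C. Proof of Theorem 2

Since $g$ is nondecreasing, $\sum_n g(n)/n^2$ converges if and only if $\sum_j g(2^j)/2^j$ does.

*Part (a).* We first choose segment lengths. For each integer $c\ge1$, pick $j_c\ge c$ with $\sum_{j\ge j_c}g(2^{j+c})/2^j\le2^{-c}$. For $j\ge1$, let $k_j$ be the least power of two that is at least
$$1+\sum_{c:\,j_c\le j}g(2^{j+c}),$$
capped at $2^{j-1}$. The uncapped values divided by $2^j$ are summable, so the cap applies only finitely often. Therefore
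$$\sum_j k_j2^{-j}<\infty,\qquad\text{and for each }c,\quad k_j\ge g(2^{j+c})\text{ for all large }j.\tag{2}$$

Use von Neumann words, and let $B_1,B_2,\dots$ be their bits in ticket order. By Lemma 1, each $B_j$ is unbiased and independent of $\mathcal G_{j-1}$. Put $r_j=j-\log_2k_j$ and $v_j=2^{\lceil j/2\rceil}+1$. Divide the tickets into consecutive stages, where stage $j$ has two parts.

1. First come $2^j$ *data* tickets, split into $2^{r_j}$ segments of length $k_j$.
2. Then come $r_j$ groups of $v_j$ *vote* tickets. The $r_j$ majorities form the binary index of one segment.

The output is the concatenation of the selected segments. The algorithm emits a segment once all earlier segments have been emitted and the closed words determine both its index and its bits.

The index is uniform and independent of the data, so the output is uniform. Every word eventually closes, so the whole output is emitted. Thus the algorithm is exact for $\mathcal R$.

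Let $t_j$ be the time at which the last ticket of stage $j$ is issued. The segment of stage $j$ is determined by time $t_j$ unless one of two events occurs.

- In some vote group, the number of ones is within $m$ of $v_j/2$. Every atom of the binomial distribution is at most $v_j^{-1/2}$, so this has probability at most $j(2m+1)2^{-j/4}$.
- The selected segment contains a word that was open just before the first vote ticket of the stage was issued. There are at most $m$ such words, and by Lemma 1(a) the index is independent of them. This has probability at most $mk_j2^{-j}$.

By (2) and the Borel–Cantelli lemma, only finitely many stages are exceptional. Recurrence ensures that these are determined at some finite time. Hence almost surely $|f(X^{t_j})|\ge k_j$ for all large $j$.

Every toss made before ticket $N$ is issued lies in one of the first $N$ words of some tape. By the strong law, ticket $N$ is almost surely issued by time $C(p)N$ for all large $N$. The first $j$ stages use $O(2^j)$ tickets, so there is an integer $c=c(p)\ge1$ such that $t_j\le2^{j+c}$ for all large $j$. For large $j$ and $2^{j+c}\le n<2^{j+c+1}$, (2) now gives
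$$|f(X^n)|\ge k_j\ge g(2^{j+c+1})\ge g(n).$$

*Part (b).* Let the coins be unbiased, and draw a schedule at random, independently of the tosses. Start with coin 1. At each time $t\ge2$, independently, a *switch* to the next coin modulo $m$ occurs with probability $1/(2t)$. Otherwise the current coin is kept. The schedule is almost surely recurrent.

Now put $k_j=\lceil g(2^j)\rceil$, and fix $j_0\ge1$. Let $\tau$ be the first time of the form $2^j$, with $j\ge j_0$, at which $|f(X^{2^j})|<k_j$. We show that $P[\tau=\infty]=0$. For $j\ge j_0$, let $D_{t,j}=\delta_{a_t}(X^t)$, computed with $k=k_j$, and let
$$e_{t,j}=E\bigl[\mathbf 1\{\tau>t\}\,D_{t,j}\bigr].$$

We first bound the $e_{t,j}$ from below. For a fixed schedule, the history stopped at $\min(\tau,2^j)$ determines $Y^{k_j}$ when $\tau>2^j$. Apply (1), the chain rule and Lemma 6(b), and then average over the schedule:
$$k_j\,P[\tau=\infty]\le2E\sum_{t=1}^{\min(\tau,2^j)}\bigl(\delta_{a_t}(X^{t-1})+D_{t,j}\bigr).$$
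The term $\delta_{a_t}(X^{t-1})$ equals $D_{t-1,j}$ unless $t=1$ or a switch occurs at $t$. The expected number of these exceptions is at most $1+j/2$. Bounding each of them, and the final $D_{t,j}$, by 1 gives
$$k_j\,P[\tau=\infty]\le4\sum_{1\le t<2^j}e_{t,j}+j+4.\tag{3}$$

We next bound the $e_{t,j}$ from above. Let $E_t$ be the event that $\tau<\infty$ and that the last switch at or before time $\tau$ occurs at time $t+1$. These events are disjoint.

Take $t<2^j$, and condition on a history $X^t$ with $\tau>t$. The probability of a switch at $t+1$, followed by none up to time $2^j$, is
$$\frac1{2(t+1)}\prod_{u=t+2}^{2^j}\Bigl(1-\frac1{2u}\Bigr)\ge\frac1{2(t+1)}\sqrt{\frac{t+1}{2^j}},$$
because $(1-\frac1{2u})^2\ge1-\frac1u$. In that case coin $a_t$ is withheld up to time $2^j$. By Lemma 6(a), $|f(X^{2^j})|<k_j$ then holds with probability at least $D_{t,j}$. If it does, then $t<\tau\le2^j$ and $E_t$ occurs. Therefore
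$$\frac{e_{t,j}}{2^j}\le2\sqrt{\frac{t+1}{2^j}}\;P[E_t].\tag{4}$$

For fixed $t$, the square roots in (4), over all $j$ with $2^j\ge t+1$, sum to less than $3.5$. Since $\sum_tP[E_t]\le1$, inequalities (3) and (4) yield
$$P[\tau=\infty]\sum_{j\ge j_0}\frac{k_j}{2^j}\le28+\sum_{j\ge1}\frac{j+4}{2^j}<\infty.$$
The series on the left diverges, so $P[\tau=\infty]=0$. This holds for every $j_0$. By Fubini's theorem, almost every schedule has the property claimed in (b). ∎

### D. Proof of Theorem 3

*Part (a).* Let $\eta(t)=\sup_{u\ge t}L(2u)/u$, which decreases to 0. Use Elias words of lengths
$$b_r=\max\bigl\{2,\ \lfloor\min(r^{1/4},\eta(r)^{-1/2})\rfloor\bigr\}.$$
These lengths are nondecreasing and unbounded, and $b_tL(2t)=o(t)$.

A word opened by time $t$ has length at most $b_t$. For large $t$ it therefore closes by time $t+b_tL(2t)\le2t$. So for any $\epsilon>0$ and all large $n$, the outputs of all words opened by time $(1-\epsilon)n$ have been emitted by time $n$.

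On each tape the output lengths of the words are independent, and the $r$th has variance $O(r^{1/2})$. Apply Kolmogorov's strong law and the bounds on the expected lengths. Almost surely, the words that begin within the first $N$ symbols of tape $i$ yield $NH(p_i)+o(N)$ bits. Summing over the tapes,
$$\mathcal H_n-\epsilon n-o(n)\le|f(X^n)|\le\mathcal H_n+o(n).$$
Since $\mathcal H_n\ge n\min_iH(p_i)$ and $\epsilon$ is arbitrary, (a) follows.

*Part (b).* Call a step *cyclic* if it tosses the successor, modulo $m$, of the previous coin. To *skip* coin $i$ is to follow the cyclic order while passing over $i$. Any $m$ consecutive steps, each of which is cyclic or skips $i$, include all coins other than $i$.

Choose $\gamma\in(0,1]$ such that $L(n)\ge\gamma n$ for infinitely many $n$. Let the coins be unbiased, so that $\mathcal H_n=n$. Suppose that $|f(X^n)|/n\to1$ in probability under every schedule in $\mathcal A_L$.

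Take an eventually cyclic $\alpha\in\mathcal A_L$ and a large $n$ with $L(n)\ge\gamma n$, such that $\alpha$ is cyclic after time $n$. Put
$$n'=\lfloor(1+\gamma)n\rfloor-m,\qquad k=\lceil(1+\gamma/2)n\rceil.$$
For large $n$, the ratio $k/n'$ is below a constant $\kappa<1$ that depends only on $\gamma$. So (1) gives $I(X^{n'};Y^k)\ge k-o(n)$ under $\alpha$. On the other hand, $I(X^{n+m};Y^k)\le n+m$.

At most $\gamma n$ tosses therefore supply $\gamma n/2-o(n)$ bits of information. For large $n$, some $t$ with $n+m<t\le n'$ satisfies $I(x_t;Y^k\mid X^{t-1})\ge1/3$. Let $i=a_t$. By Lemma 6(b), $E[\delta_i(X^u)]\ge1/12$ for some $u\in\{t-1,t\}$.

Let $\alpha'$ agree with $\alpha$ up to time $u$, skip coin $i$ at times $u+1,\dots,n'$, and be cyclic afterwards. Coin $i$ is tossed in $(n,n+m]$ and again in $(n',n'+m]$, and $n'+m\le n+L(n)$. Hence $\alpha'\in\mathcal A_L$. By Lemma 6(a), under $\alpha'$,
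$$P\bigl[\,|f(X^{n'})|<\kappa n'\,\bigr]\ge1/12.\tag{5}$$

The schedule $\alpha'$ is again eventually cyclic, so we can repeat the construction beyond time $n'+m$, and continue indefinitely. The limiting schedule lies in $\mathcal A_L$ and satisfies (5) for infinitely many $n'$. This is a contradiction. ∎

### E. Proof of Theorem 4

*Part (a).* Call a schedule *legal* if it is cyclic apart from skipping periods. Each period skips one coin, lasts at most $L-2m$ steps, and is preceded by at least $m$ cyclic steps. Every window of length $L$ then contains $m$ consecutive cyclic steps, so legal schedules lie in $\mathcal A_L$.

Let the coins be unbiased, and put $\ell=8(s+m)$ and $w=\lceil\sqrt{\ell L}\,\rceil$. Let $\nu_k$ be the first time at which $k$ bits have been emitted, with $\nu_0=0$. *Phase $j$* runs from $\nu_{j\ell}$ to $\nu_{(j+1)\ell}$. Let $h$ be the history at its start, and let
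$$Z=Y_{j\ell+1}\dots Y_{(j+1)\ell}.$$
Given $h$, knowing $Z$ is the same as knowing $Y^k$ for $k=(j+1)\ell$. Call $h$ *good* if the entropy of $Z$ under $\mu_h$ is at least $3\ell/4$.

We define a rule by giving a plan for each phase. The plan is abandoned when the phase ends. If $h$ is not good, the plan is to continue cyclically. If $h$ is good, consider the cyclic continuation for $w$ steps.

1. If it leaves the phase unfinished with probability at least $1/4$, the plan is to continue cyclically.
2. Otherwise the $w$ tosses reduce the entropy of $Z$ to at most $\ell/4$, so they supply at least $\ell/2$ bits of information. The first $m$ of them supply at most $m\le\ell/8$. Hence a later toss, of some coin $i$, supplies at least $3\ell/(8w)$. By Lemma 6(b), the conditional mean of $\delta_i$ is at least $3\ell/(32w)$ either just before or just after that toss. The plan is to proceed cyclically to that moment, skip coin $i$ for $L-2m$ steps, and then resume the cyclic order.

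This rule produces only legal schedules. In case 2, Lemma 6(a) shows that the phase outlasts the skipping period with probability at least $3\ell/(32w)$.

Let $d_j$ be the duration of phase $j$, truncated at $w+L$. We have $L-2m\ge L/2$ and $w\le2\sqrt{\ell L}$. So in both cases, for good $h$,
$$E[d_j\mid h]\ge\tfrac3{128}\sqrt{\ell L}.$$

It remains to see that $h$ is often good. By Lemma 5, the law of $Z$ given $h$ can be computed under the cyclic continuation. It therefore depends only on the last coin tossed and on the configuration just after bit $j\ell$ is emitted. Hence
$$I(h;Z)\le s+\log_2m\le\ell/8.$$
Since $Z$ is uniform, Markov's inequality shows that $h$ is good with probability at least $1/2$. Thus $E[d_j]\ge\sqrt{\ell L}/100$.

We may assume $\rho>0$. The hypothesis gives $\limsup\nu_k/k\le1/\rho$ almost surely, and so
$$\limsup_{J\to\infty}\frac1J\sum_{j<J}d_j\le\frac\ell\rho.$$
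The $d_j$ are bounded, so the reverse Fatou lemma gives $\sqrt{\ell L}/100\le\ell/\rho$. This proves (a).

*Part (b).* Use the ticket algorithm with Elias words of a constant length $b$ such that $(\log_2(b+1)+2)/b<\epsilon$. Every word closes within $(b-1)L$ steps of being opened. Hence all words awaiting emission were opened in the last $bL$ steps. At most $L$ of them are closed and at most $m$ are open. Storing them with their coins takes $O((L+m)(b+\log m))$ bits. The strong law on each tape gives the stated output length. ∎

## III. Generating One Bit by a Deadline

### A. Description

We now allow a small bias but forbid waiting. Let $F$ map histories of length $n$ to $\{0,1\}$, and define
$$\beta_m(n)=\min_F\ \sup\ \bigl|P[F(X^n)=1]-\tfrac12\bigr|.$$
The supremum is over all $p\in[1/3,2/3]^m$ and all rules.

**Theorem 7.** *For all $m\ge2$ and $n\ge1$, we have $\beta_m(n)\ge1/(720n)$. For fixed $m$, we have $\beta_m(n)=O(1/n)$.*

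The bias is exponentially small if the rule ignores the outcomes or if $p$ is known. For generalized Santha–Vazirani sources, any error $o(n^{-1/2})$ can be improved to an exponentially small one [12, Theorem 2]. The rate in Theorem 7 lies inside that gap.

### B. Proof of Theorem 7

*Lower bound.* Suppose that $F$ has bias at most $\epsilon$. We may assume $\epsilon\le1/6$. Let $P$ be the law of the history when coins 1 and 2 alternate and are unbiased. Put $M(h)=E[F\mid h]$ and $\Delta(h)=M(h\mathrm H)-M(h\mathrm T)$.

Let $\theta=1/(3\sqrt n)$. Stop at the first $t<n$ with $|\Delta(X^t)|\ge\theta$, or at time $n$ if there is none. The stopped martingale $M$ has variance at most $n\theta^2/4=1/36$. If it runs to time $n$, it has moved by at least $1/3$, so this has probability at most $1/4$. Hence, for some $i\in\{1,2\}$, the set $G$ of early stopping histories at which coin $i$ is due satisfies $P(G)\ge3/8$.

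We use the following observation twice. Suppose that each history $h$ in a prefix-free set has two continuations, giving $F$ the conditional means $u(h)$ and $v(h)$. Compare the rule that always takes the larger with the rule that always takes the smaller. This shows that
$$\sum_h\Pr[h]\,|u(h)-v(h)|\le2\epsilon.\tag{6}$$

Let $W(h)$ be the mean of $F$ when, after $h$, only the unbiased coin $3-i$ is tossed. It does not depend on $p_i$. Put $D(h)=W(h\mathrm H)-W(h\mathrm T)$. Applying (6) to $W$ and $M$ on the one-step extensions of $G$ gives
$$\sum_{h\in G}P(h)\,|D(h)-\Delta(h)|\le4\epsilon.\tag{7}$$

Next let $P_\eta$ be the alternating law with $p_i=\frac12+\eta$. At $h\in G$, compare abandoning coin $i$ at once with abandoning it after one more toss. By (6),
$$\sum_{h\in G}P_\eta(h)\,|e(h)+\eta D(h)|\le2\epsilon,\tag{8}$$
where $e(h)=\frac12(W(h\mathrm H)+W(h\mathrm T))-W(h)$ does not depend on $\eta$.

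Take $\eta=1/(12\sqrt n)$ and $Q(h)=\min(P(h),P_\eta(h))$. Pinsker's inequality gives $\|P-P_\eta\|\le\sqrt{2n\eta^2}<1/8$, so $Q(G)\ge1/4$. Using (8) at this $\eta$ and at 0, we get $\sum_{h\in G}Q(h)|D(h)|\le4\epsilon/\eta$. Together with (7),
$$\frac\theta4\le\sum_{h\in G}Q(h)|\Delta(h)|\le4\epsilon+\frac{4\epsilon}\eta\le\frac{5\epsilon}\eta.$$
Thus $\epsilon\ge\theta\eta/20=1/(720n)$.

*Upper bound.* Let $n$ be large. Reserve the first $\lfloor n/(2m)\rfloor$ symbols of tape $i$ for training, and let $\hat p_i$ be the fraction of heads among them. Cut the rest of each tape into von Neumann words, and issue tickets as before. For the analysis, continue the rule cyclically after time $n$. Lemma 1(a) holds with all training symbols included in $\mathcal G_0$. So the ticket bits $B_j$ are independent, unbiased and independent of $\hat p$.

Let $N$ be the largest odd integer at most $n/(40m)$. If ticket $2N$ has not been issued by time $n$, output 0. In that event the first $2N$ words of some tape have total length at least $20N$, whereas their mean total length is at most $9N$. This has probability $e^{-\Omega(n)}$.

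Let $V$ be the majority of $B_1,\dots,B_N$, and let $h$ be the history just after ticket $N$ is issued. Given $h$, the bits of the open words are independent. The bit of an open word of coin $i$ equals 1 with probability

- $1-p_i/2$ if the word so far ends in an unpaired H;
- $(1-p_i)/2$ if it ends in an unpaired T;
- $1/2$ otherwise.

These values determine $K=P[V=1\mid h]$, and $E[K]=1/2$. The algorithm computes $\hat K$ from the same formula with $\hat p$ in place of $p$. It can do so because every coin with an open word has finished training.

Let $C$ be the event that $B_1+\dots+B_N$ is within $m$ of $N/2$. It is independent of $\hat p$ and has probability $O(n^{-1/2})$. Outside $C$, the closed words determine $V$, so $\hat K=K\in\{0,1\}$. Therefore
$$\bigl|E[\hat K]-\tfrac12\bigr|\le P[C]\sum_iE|\hat p_i-p_i|=O(1/n).$$

It remains to turn $\hat K$ into a bit. Let $S=B_{N+1}+\dots+B_{2N}$, which is binomial and independent of $\mathcal G_N$. Let $\Phi$ be its distribution function. Let $\hat S$ be the same sum with the words not closed at time $n$ counted as 0. The algorithm outputs 1 if and only if $\Phi(\hat S)\le\hat K$.

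Apart from the exponentially unlikely event above, $S-m\le\hat S\le S$. When $\hat K\in\{0,1\}$, the output equals $\hat K$. Otherwise $C$ holds. In that case the output lies between the indicators of $\Phi(S)\le\hat K$ and $\Phi(S-m)\le\hat K$. Given $\mathcal G_N$, both have mean within $m/\sqrt N$ of $\hat K$. This step adds at most $P[C]\,m/\sqrt N=O(1/n)$ to the bias. ∎

## IV. Extension for Controlled Markov Chains

The Markov-chain algorithm of [5] is exact and asymptotically optimal. We show that this fails for every algorithm once a controller is added, even with two states and two actions.

Consider a chain with states H and T, a fixed initial state, and $m\ge2$ actions. From state $z$ under action $a$, it moves to H with an unknown probability $p_{z,a}\in(0,1)$. An unknown policy chooses each action from the history, and the algorithm observes the states and actions. Call a policy *recurrent* if it almost surely uses every pair $(z,a)$ infinitely often.

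**Theorem 8.** *Let $g$ be positive and nondecreasing. The following are equivalent.*

1. *Some algorithm, for all transition probabilities and all recurrent policies, emits independent unbiased bits and almost surely delivers at least $g(n)$ of them in the first $n$ steps, for all large $n$.*
2. *$\sum_n g(n)/n^2<\infty$.*

*Proof.* If the series converges, apply Theorem 2(a) to the $2m$ coins $(z,a)$.

For the converse, restrict to transition probabilities that depend only on the action. The chain is then a system of $m$ switched coins. The proof of Theorem 2(b) uses Lemma 5 only to compare fixed schedules. It therefore needs exactness only for recurrent schedules, and for rules that may change once from one such schedule to another.

Under a fixed recurrent schedule, the states that precede the uses of a given action are independent, and each value has probability bounded away from zero (apart from the initial state). So all these rules are recurrent policies, and the proof of Theorem 2(b) applies. ∎

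## V. Conclusion

We determined how far the merging of exact random-bit streams extends when an unknown adaptive rule selects the coins. Under recurrence alone, the nondecreasing output lengths that can be guaranteed are exactly those with $\sum_n g(n)/n^2<\infty$. A known nondecreasing bound on the gaps permits optimal efficiency exactly when it is sublinear. For a fixed number of coins, near-optimal efficiency costs memory proportional to a constant gap bound, and a deadline of $n$ tosses costs bias of order $1/n$ for biases in $[1/3,2/3]$.

We have not determined the best rate when the memory is much smaller than the gap bound, or the dependence on $m$ in Theorem 7.

## References

[1] J. von Neumann, "Various techniques used in connection with random digits," *Nat. Bur. Standards Appl. Math. Ser.*, vol. 12, pp. 36–38, 1951.

[2] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, pp. 865–870, 1972.

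[3] Y. Peres, "Iterating von Neumann's procedure for extracting random bits," *Ann. Statist.*, vol. 20, pp. 590–597, 1992.

[4] R. Blume-Kohout, S. Croke, and D. Gottesman, "Streaming universal distortion-free entanglement concentration," arXiv:0910.5952, 2009.

[5] H. Zhou and J. Bruck, "Streaming algorithms for optimal generation of random bits," arXiv:1209.0730, 2012.

[6] M. Blum, "Independent unbiased coin flips from a correlated biased source: a finite state Markov chain," *Combinatorica*, vol. 6, pp. 97–108, 1986.

[7] H. Zhou and J. Bruck, "Efficient generation of random bits from finite state Markov chains," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[8] G. Seroussi and M. J. Weinberger, "Optimal algorithms for universal random number generation from finite memory sources," arXiv:1412.2192, 2014.

[9] T. S. Han and M. Hoshi, "Interval algorithm for random number generation," *IEEE Trans. Inf. Theory*, vol. 43, pp. 599–611, 1997.

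[10] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, 1986.

[11] S. Beigi, O. Etesami, and A. Gohari, "Deterministic randomness extraction from generalized and distributed Santha–Vazirani sources," *SIAM J. Comput.*, vol. 46, 2017.

[12] S. Beigi, A. Bogdanov, O. Etesami, and S. Guo, "Complete classification of generalized Santha-Vazirani sources," arXiv:1709.03053, 2017.

[13] T. L. Draper and F. A. Saad, "Space-entropy lower bounds for random sampling," arXiv:2607.14503, 2026.

[14] P. W. Glynn and P. Heidelberger, "Analysis of parallel replicated simulations under a completion time constraint," *ACM Trans. Model. Comput. Simul.*, vol. 1, 1991.

[15] G. Bracha and O. Rachman, "Randomized consensus in expected $O(n^2\log n)$ operations," in *Proc. WDAG*, 1991.

[16] J. Aspnes, "Lower bounds for distributed coin-flipping and randomized consensus," *J. ACM*, vol. 45, 1998.

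[17] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, 1996.

[18] R. Cleve, "Limits on the security of coin flips when half the processors are faulty," in *Proc. STOC*, 1986.

[19] R. Cleve and R. Impagliazzo, "Martingales, collective coin flipping and discrete control processes," manuscript, 1993.
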